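\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\bP}{\bar P}

\title{Sharp Residual Bounds for Range-Deflated Stochastic Lanczos Quadrature in Log-Determinant Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-determinant of a large symmetric matrix $J\succeq I$ is often estimated by deflating a random subspace and sampling what remains of $\log J$. The DSLQ method of Mbingui, Tambue and Karambal deflates the range of $(J-I)S$, where $S$ has $s=k+p$ columns. For Gaussian $S$, they proved that the expected squared Frobenius residual exceeds the optimal rank-$k$ value $\tau$ by at most $k\tau/(p-1)$. This is also the exact worst case for a sketch of $\log J$ itself. We prove that the excess of DSLQ grows only polylogarithmically in $\tau$: for $p\ge4$ it is at most $\frac{ks}{p-2}\log^2(1+\sqrt{\tau/s})$. We then determine the worst-case excess, up to absolute constants, for all $k\ge1$, $p\ge2$ and $\tau>0$. Even with no oversampling it is at most $8\sqrt{k\tau}$.

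We also show that the shifted sketch is at least as accurate as the sketch of $\log J$ for every individual $S$, in every unitarily invariant norm. With $r$ probes and exact quadratic forms, the worst-case relative variance of DSLQ is exactly $1/(2rs)$. This is more than four times smaller than the earlier bound, and the same value holds for Gaussian Hutch++.
\end{abstract}
\textbf{Keywords:} Log-determinant, Trace estimation, Randomized range finder, Lanczos quadrature, Hutch++.

\section{Introduction}

Gaussian likelihoods, kernel methods and Bayesian experimental design all require log-determinants of symmetric positive definite (SPD) matrices that are too large to factor. After scaling, the task is to estimate $\tr(\log J)$ for a matrix $J\succeq I$ that is available through matrix-vector products.

Stochastic Lanczos quadrature \cite{ubaru} averages Gauss--Lanczos approximations of random quadratic forms. Hutch++ \cite{hutchpp} lowers the variance of such an average by first deflating a random subspace. Han et al.\ \cite{han} take the range of $\log(J)S$, which costs a Krylov run for each column of the sketch $S$. Chen and Hallman \cite{chen} take a block Krylov space of $J$. The range-deflated method (DSLQ) of Mbingui, Tambue and Karambal \cite{dslq} takes the range of $(J-I)S$, at one product per column. Their main theorem shows that this inexpensive subspace obeys the Frobenius bound of Halko, Martinsson and Tropp \cite{hmt} for $\log(J)S$, with its factor $1+k/(p-1)$. Epperly and Webber \cite{ew} proved that this factor cannot be improved, uniformly in the dimension, when the target matrix itself is sketched.

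Sketches of a matrix have been used before to approximate functions of it. Saibaba et al.\ \cite{saibaba} bound the error in the log-determinant of a compression. Persson and Kressner \cite{pk}, Persson et al.\ \cite{pmm} and Madhavan et al.\ \cite{flex} bound the error of an operator monotone function of a Nystr\"om approximation. For the range finder itself, Derezi\'nski et al.\ \cite{dllm} approximate the expected projector under a stable-rank condition, while Gu \cite{gu} and Wang and Townsend \cite{wt} allow little or no oversampling. To our knowledge, the bound of \cite{dslq} remains the best one for the DSLQ residual in terms of the spectral tail of $\log J$.

We show that this bound has the wrong order once the tail is large, and we find the right order. Write $\tau$ for the squared Frobenius error of the best rank-$k$ approximation of $\log J$. By the \emph{excess} we mean the expected squared residual minus $\tau$, for a Gaussian sketch with $s=k+p$ columns. Our contributions are the following.
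\begin{enumerate}
\item[(i)] We prove a new spectral bound on the excess (Theorem~\ref{thm:main}). It implies that, for $p\ge4$, the excess is at most
\[
\frac{ks}{p-2}\log^2\Bigl(1+\sqrt{\tau/s}\Bigr),
\qquad\text{in place of}\qquad \frac{k\tau}{p-1}.
\]
The prefactor cannot be lowered below $ks/p$.

\item[(ii)] We prove matching upper and lower bounds (Theorem~\ref{thm:order}). For all $k\ge1$, $p\ge2$ and $\tau>0$, the worst-case excess is within absolute constants of
\[
\min\Bigl\{\frac{k\tau}{p},\ \sqrt{k\tau},\ \frac{ks}{p}\log^2\Bigl(2+\frac{p^2\tau}{s^3}\Bigr)\Bigr\}.
\]
The middle bound needs no oversampling (Theorem~\ref{thm:zero}). None of the bounds involves the dimension or the condition number.

\item[(iii)] We compare the residuals of $(J-I)S$ and $\log(J)S$ themselves, where \cite{dslq} compares upper bounds on their means. For every $S$, each singular value of the first residual is at most the corresponding singular value of the second (Proposition~\ref{prop:path}).

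\item[(iv)] We show that DSLQ deflation is exactly minimax among all deflations of rank $s$ when $\tr(\log J)$ is given (Theorem~\ref{thm:minimax}). Together with a relative quadrature bound, this halves the stochastic term in the error estimate of \cite{dslq} and removes the dimension from its quadrature term (Corollary~\ref{cor:total}).
\end{enumerate}

Section~\ref{sec:method} recalls the method and its known guarantees. Section~\ref{sec:analysis} contains the new analysis, and Section~\ref{sec:numbers} evaluates the old and new bounds side by side.

\section{Log-determinant estimation using range deflation}\label{sec:method}

Let $Q\in\mathbb R^{n\times n}$ be SPD, let $0<\alpha\le\lambda_{\min}(Q)$, and put $J=Q/\alpha$ and $E=\log J\succeq0$. Then $\log\det Q=n\log\alpha+\tr E$. We denote the eigenvalues of $J$ by $\lambda_1\ge\dots\ge\lambda_n\ge1$ and write
\[
\ell_i=\log\lambda_i,\qquad \tau_k=\sum_{i>k}\ell_i^2 .
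\]

\subsection{Gauss--Lanczos quadrature}

Let $T_m$ be the tridiagonal matrix produced by $m$ Lanczos steps on $J$ from a unit vector $g$. The Gauss--Lanczos approximation of $g^TEg$ is $\mathcal I_m(g)=e_1^T\log(T_m)e_1$. It is exact if the process terminates early. For a resolvent, the Gauss quadrature error equals the squared energy norm of the conjugate gradient error \cite{gm}. That is, for $t\ge0$,
\begin{equation}\label{eq:cg}
g^T(J+tI)^{-1}g-e_1^T(T_m+tI)^{-1}e_1
=\min_{\substack{\deg q\le m\\ q(-t)=1}} g^Tq(J)^2(J+tI)^{-1}g .
\end{equation}

\subsection{The DSLQ estimator}

Fix a shift $\gamma\in\{0,1\}$ and a sketch $S\in\mathbb R^{n\times s}$ with $1\le s<n$. Let $P$ be the orthogonal projector onto $\range((J-\gamma I)S)$, let $\{a_i\}$ be an orthonormal basis of this range, and set
\[
\bP=I-P,\qquad R_P=\bP E\bP .
\]
Draw independent Rademacher vectors $v_1,\dots,v_r$, independently of $S$, and put $z_j=\bP v_j$. The estimator of \cite{dslq} is
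\[
\hat t_{\rm DSLQ}=\sum_i\mathcal I_m(a_i)+\frac1r\sum_{j=1}^r\|z_j\|_2^2\,\mathcal I_{m'}\bigl(z_j/\|z_j\|_2\bigr),
\]
where terms with $z_j=0$ are omitted. Let $\hat t_0$ be the same estimator with exact quadratic forms. Then
\begin{equation}\label{eq:var}
\E[\hat t_0\mid S]=\tr E,\qquad
\operatorname{Var}\hat t_0=\frac2r\,\E\sum_{i\ne j}(R_P)_{ij}^2\le\frac2r\,\E\|R_P\|_F^2\le\frac2r\,\E\|\bP E\|_F^2 .
\end{equation}

\subsection{Known guarantees}

Let $S$ have independent standard Gaussian entries, write $s=k+p$ with $k\ge1$, and define the excess
\[
\Delta=\E\|\bP E\|_F^2-\tau_k .
\]
For $p\ge2$ and $\lambda_k>\gamma$, the main theorem of \cite[Theorem~3.2]{dslq} states that
\begin{equation}\label{eq:old1}
\Delta\le\frac1{p-1}\sum_{j\le k<i}\frac{(\lambda_i-\gamma)^2}{(\lambda_j-\gamma)^2}\log^2\lambda_j .
\end{equation}
If $\gamma=1$, or if $\gamma=0$ and $\lambda_n\ge e$, this gives \cite[Proposition~3.3]{dslq}
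\begin{equation}\label{eq:old2}
\Delta\le\frac{k\tau_k}{p-1}.
\end{equation}
The right sides of \eqref{eq:old1} and \eqref{eq:old2} agree for a flat spectrum, so \eqref{eq:old1} yields nothing better in terms of $\tau_k$. For $\gamma=1$ and $s=2k+1$, the resulting error estimate is \cite[Corollary~3.5]{dslq}
\begin{equation}\label{eq:old3}
\E|\hat t_{\rm DSLQ}-\tr E|\le\frac{\tr E}{\sqrt{rk}}+s\,\eta_m+n\,\eta_{m'},
\end{equation}
where $\eta_m$ is a uniform bound on $|\mathcal I_m(g)-g^TEg|$.

\section{Sharp analysis of the range-induced and stochastic errors}\label{sec:analysis}

The sketch is standard Gaussian throughout this section, except in Proposition~\ref{prop:path}. In bounding residuals we may therefore assume that $J$ is diagonal. Put $b_i=\lambda_i-\gamma$. A coordinate with $b_i=0$ gives a zero row of both $(J-\gamma I)S$ and $E$, so it can be deleted. If at most $s$ coordinates remain, then $\bP E=0$ almost surely and all our upper bounds hold. In the proofs we thus assume that $n>s$ and that every $b_i$ is positive.

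The usual analysis replaces $\range(P)$ by a $k$-dimensional subspace of it, and so ignores the part of the tail that the sketch captures. We keep the whole projector. Our starting point is integration by parts on the orthogonal group, a standard device in random matrix theory.

\begin{lemma}[Exchange identity]\label{lem:exchange}
Let $B=\operatorname{diag}(b_1,\dots,b_n)$ be any positive diagonal matrix, and let $P$ be the orthogonal projector onto $\range(BS)$. Define
\[
\mu_{ij}=\E\bigl[\bP_{ii}P_{jj}+\bP_{ij}P_{ij}\bigr].
\]
Then $\mu_{ij}\ge0$ and $b_i^2\mu_{ij}=b_j^2\mu_{ji}$ for all $i,j$. Moreover, $\mu_{ji}\le b_i^2/b_j^2$ for $i\ne j$.
\end{lemma}

\begin{proof}
The case $i=j$ is immediate. For $i\ne j$, put $K=e_ie_j^T-e_je_i^T$ and
\[
H=BKB^{-1}=\frac{b_i}{b_j}e_ie_j^T-\frac{b_j}{b_i}e_je_i^T .
\]
Let $P(t)$ be the orthogonal projector onto $\range(Be^{tK}S)=e^{tH}\range(BS)$. Its derivative is
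\[
P'(t)=(I-P(t))HP(t)+P(t)H^T(I-P(t)),
\]
which has norm at most $2\|H\|_2$. Since $e^{tK}$ is orthogonal, the law of $P(t)$ does not depend on $t$. Hence $\E P'(0)=0$, and the $(i,j)$ entry of this equation is
\[
\frac{b_i}{b_j}\mu_{ij}-\frac{b_j}{b_i}\mu_{ji}=0 .
\]
In particular, $\mu_{ij}$ and $\mu_{ji}$ have the same sign. Their sum is nonnegative, because $P,\bP\succeq0$ gives
\[
2|\bP_{ij}P_{ij}|\le2\bigl(\bP_{ii}\bP_{jj}P_{ii}P_{jj}\bigr)^{1/2}\le\bP_{ii}P_{jj}+\bP_{jj}P_{ii}.
\]
Finally, $\bP_{ij}=-P_{ij}$ gives $\mu_{ij}\le1$, and so $\mu_{ji}\le b_i^2/b_j^2$.
\end{proof}

\begin{theorem}[Expected residual with oversampling]\label{thm:main}
Let $\gamma\in\{0,1\}$, $\lambda_k>\gamma$ and $p\ge4$. For every $\theta\ge0$,
\begin{equation}\label{eq:main}
\E\|(I-P)E\|_F^2\le\tau_k+\frac1{p-2}\Biggl(ks\theta+\sum_{j\le k<i}\frac{(\lambda_i-\gamma)^2}{(\lambda_j-\gamma)^2}\Bigl(\log^2\frac{\lambda_j}{\lambda_i}-\theta\Bigr)_+\Biggr),
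\end{equation}
where $x_+=\max\{x,0\}$.
\end{theorem}

\begin{proof}
In this proof $j$ runs over $1,\dots,k$ and $i$ over $k+1,\dots,n$. Put
\begin{equation}\label{eq:X}
X=\|\bP E\|_F^2-\tau_k=\sum_j\bP_{jj}\ell_j^2-\sum_iP_{ii}\ell_i^2,
\qquad D=\sum_j\bP_{jj}\in[0,k].
\end{equation}
Since $\tr P=s$, we have $\sum_iP_{ii}=p+D$. Define
\[
\zeta=\frac1{p+D}\sum_iP_{ii}\ell_i,\qquad
V=\sum_j\bP_{jj}(\ell_j-\zeta)^2,\qquad
W=\sum_iP_{ii}(\ell_i-\zeta)^2 .
\]
The Minkowski and Cauchy--Schwarz inequalities give
\[
\sum_j\bP_{jj}\ell_j^2\le\bigl(\sqrt V+\sqrt D\,\zeta\bigr)^2\le(p+D)\Bigl(\frac Vp+\zeta^2\Bigr).
\]
Also $\sum_iP_{ii}\ell_i^2=W+(p+D)\zeta^2$. Therefore
\begin{equation}\label{eq:XV}
X\le\Bigl(1+\frac Dp\Bigr)V-W .
\end{equation}
By the choice of $\zeta$,
\[
\sum_{i,j}\bP_{jj}P_{ii}(\ell_j-\ell_i)^2=(p+D)V+DW .
\]
Since $P$ and $\bP$ are projectors, $\sum_iP_{ij}^2\le\bP_{jj}$ and $\sum_jP_{ij}^2\le P_{ii}$. Thus
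\[
\sum_{i,j}P_{ij}^2(\ell_j-\ell_i)^2\le2V+2W .
\]
Subtracting, and using $p\ge4$ and \eqref{eq:XV}, we obtain
\[
\sum_{i,j}\bigl(\bP_{jj}P_{ii}-P_{ij}^2\bigr)(\ell_j-\ell_i)^2\ge(p-2+D)V-2W\ge(p-2)X .
\]
Taking expectations gives
\[
(p-2)\Delta\le\sum_{i,j}\mu_{ji}(\ell_j-\ell_i)^2 .
\]
The weights satisfy $0\le\mu_{ji}\le b_i^2/b_j^2$ by Lemma~\ref{lem:exchange}, and $\sum_{i,j}\mu_{ji}\le\E[D(p+D)]\le ks$. The inequality $y\le\theta+(y-\theta)_+$, applied to $y=(\ell_j-\ell_i)^2$, now gives \eqref{eq:main}.
\end{proof}

With $\theta=0$, the theorem replaces $\log^2\lambda_j$ in \eqref{eq:old1} by $\log^2(\lambda_j/\lambda_i)$, at the price of $p-2$ in place of $p-1$. A positive $\theta$ changes the order of the bound.

\begin{proposition}[The excess is polylogarithmic in the tail]\label{prop:log}
Let $p\ge4$. If $\gamma=1$, or if $\gamma=0$ and $\lambda_n\ge e$, then
\begin{equation}\label{eq:log}
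\E\|(I-P)E\|_F^2\le\tau_k+\frac{ks}{p-2}\log^2\Bigl(1+\sqrt{\tau_k/s}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
After the reduction at the start of this section, $\tau_k>0$. The function $\psi(y)=\log^2(1+\sqrt y)$ vanishes at $0$ and is concave, because
\[
\psi'(y)=\frac{\log(1+\sqrt y)}{\sqrt y}\cdot\frac1{1+\sqrt y}
\]
is decreasing. Put $y_0=\tau_k/s$ and $\theta=\psi(y_0)-y_0\psi'(y_0)$. Then $\theta\ge0$, and $\psi(y)\le\theta+\psi'(y_0)y$ for all $y\ge0$.

Under either hypothesis, $\ell_i/b_i\ge1/\lambda_i$ and $b_j\ge\lambda_j-1$. For $j\le k<i$ it follows that
\[
1\le\frac{\lambda_j}{\lambda_i}\le1+\frac{\lambda_j-1}{\lambda_i}\le1+\frac{\ell_ib_j}{b_i}.
\]
Hence $\log^2(\lambda_j/\lambda_i)\le\theta+\psi'(y_0)\ell_i^2b_j^2/b_i^2$. The large bracket in \eqref{eq:main} is therefore at most $ks\theta+k\tau_k\psi'(y_0)=ks\,\psi(y_0)$.
\end{proof}

When $p\le1$, the inverse Wishart moment behind \eqref{eq:old1} is infinite. We estimate instead how many directions the sketch places on the wrong side of each spectral cut. The treatment of the intermediate rows in the next proof follows an idea of Gu \cite{gu}.

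\begin{lemma}[Misplaced directions]\label{lem:missed}
For $1\le\nu<n$, let $D_\nu=\min\{\nu,s\}-\sum_{j\le\nu}P_{jj}$. Then $0\le D_\nu\le s$ and, with $c_0=1+\pi/2$,
\[
\E D_\nu\le c_0\Bigl(\sum_{j\le\min\{\nu,s\}}b_j^{-2}\Bigr)^{1/2}\Bigl(\sum_{i>\max\{\nu,s\}}b_i^{2}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
The bounds $0\le D_\nu\le s$ follow from $0\le P_{jj}\le1$ and $\tr P=s$.

\emph{Step 1: a square Gaussian matrix.} Let $G$ be a $\nu\times\nu$ standard Gaussian matrix with singular values $\sigma_1\ge\dots\ge\sigma_\nu$. We claim that, for $z>0$,
\begin{equation}\label{eq:square}
\E\sum_{l=1}^{\nu}\frac{z^2}{z^2+\sigma_l^2}\le c_0\,z\sqrt\nu .
\end{equation}
Edelman's bound \cite{edelman} (see also \cite{rv}) states that $\mathbb P\{\sigma_\nu\le u\}\le u\sqrt\nu$ for all $u\ge0$. After an integration by parts, the term $l=\nu$ thus has mean at most
\[
\sqrt\nu\int_0^\infty\frac{z^2}{z^2+u^2}\,du=\frac\pi2z\sqrt\nu .
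\]
If $\nu\ge2$, delete one row of $G$ to obtain $G_0$, and put $M=(z^2I+G_0G_0^T)^{-1}$. By interlacing, the remaining terms sum to at most $N=z^2\tr M$. Gaussian integration by parts gives
\[
\E\tr(G_0^TMG_0)=\E\Bigl[\bigl(\nu-\tr(G_0^TMG_0)\bigr)\tr M-\|MG_0\|_F^2\Bigr].
\]
Here $\tr(G_0^TMG_0)=\nu-1-N$ and $\|MG_0\|_F^2\le\tr M$. Hence $\nu\ge\E N^2/z^2$, so $\E N\le z\sqrt\nu$. This proves \eqref{eq:square}.

\emph{Step 2: the case $\nu\le s$.} Multiply $S$ on the right by an orthonormal basis of the kernel of its rows $\nu+1,\dots,s$, chosen as a function of those rows. The result is $[G;0;G']$, where $G\in\mathbb R^{\nu\times\nu}$ and $G'\in\mathbb R^{(n-s)\times\nu}$ are independent standard Gaussian matrices. Put $B_1=\operatorname{diag}(b_j)_{j\le\nu}$ and $B_2=\operatorname{diag}(b_i)_{i>s}$. Then $\range(P)$ contains the range of $[I;0;Z]$, where $Z=B_2G'G^{-1}B_1^{-1}$. Consequently
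\[
D_\nu\le\phi(Z^TZ),\qquad\text{where}\quad\phi(C)=\tr\bigl(I-(I+C)^{-1}\bigr).
\]
The function $\phi$ is concave on positive semidefinite matrices and depends only on the eigenvalues. Jensen's inequality in $G'$ gives
\[
\E D_\nu\le\E\,\phi\bigl(\|B_2\|_F^2\,G^{-1}B_1^{-2}G^{-T}\bigr).
\]
Replace $G$ by $OG$, with $O$ an independent Haar orthogonal matrix, and apply Jensen's inequality in $O$. This replaces $B_1^{-2}$ by $\nu^{-1}\|B_1^{-1}\|_F^2I$. The claim follows from \eqref{eq:square} with $z=\|B_2\|_F\|B_1^{-1}\|_F/\sqrt\nu$.

\emph{Step 3: the case $\nu>s$.} Here $D_\nu=\sum_{i>\nu}(1-\bP_{ii})$. The range of $\bP$ is $B^{-1}\range(S)^\perp$. It has the law of $\range(B^{-1}S')$, where $S'$ is Gaussian with $n-s$ columns. Reverse the order of the coordinates and apply Step 2 to $\bP$, with $B^{-1}$, $n-s$, $n-\nu$ in place of $B$, $s$, $\nu$.
\end{proof}

\begin{theorem}[Expected residual without oversampling]\label{thm:zero}
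Let $\gamma=1$. For every $s\ge1$,
\begin{equation}\label{eq:zero}
\E\|(I-P)E\|_F^2\le\tau_s+8\sqrt{s\tau_s}.
\end{equation}
More generally, for every $h\ge0$,
\begin{equation}\label{eq:window}
\E\|(I-P)E\|_F^2\le\tau_s+s\bigl(4\ell_{s+1}h+h^2\bigr)+8e^{-h/2}\sqrt{s\tau_s}.
\end{equation}
\end{theorem}

\begin{proof}
Put $d(x)=\E D_\nu$ for $\ell_{\nu+1}\le x<\ell_\nu$ and $1\le\nu<n$, and put $d(x)=0$ elsewhere. Summation by parts gives
\begin{equation}\label{eq:layer}
\E\|\bP E\|_F^2-\tau_s=\sum_{\nu=1}^{n-1}(\ell_\nu^2-\ell_{\nu+1}^2)\,\E D_\nu=\int_0^\infty2x\,d(x)\,dx .
\end{equation}
The function $w(x)=x^2/(e^x-1)^2$ satisfies $-w'/w=1+\coth(x/2)-2/x\ge1$. Thus, whenever $\ell_i\le x<\ell_j$,
\[
x^2\frac{b_i^2}{b_j^2}\le\ell_i^2\frac{w(\ell_j)}{w(\ell_i)}\le\ell_i^2e^{\ell_i-\ell_j}.
\]
Lemma~\ref{lem:missed} therefore yields
\[
x^2d(x)^2\le c_0^2\sum_{j\le s<i}\ell_i^2e^{\ell_i-\ell_j}\,\mathbf 1\{\ell_i\le x<\ell_j\}.
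\]
Let $x_0=\ell_{s+1}$. For $j\le s<i$ we have $\ell_i\le x_0\le\ell_j$, and so
\[
\int_{\ell_i}^{\ell_j}e^{|x-x_0|}\,dx=e^{\ell_j-x_0}+e^{x_0-\ell_i}-2\le e^{\ell_j-\ell_i}.
\]
It follows that
\[
\int_0^\infty x^2d(x)^2e^{|x-x_0|}\,dx\le c_0^2\,s\tau_s .
\]
By Cauchy--Schwarz, the region $|x-x_0|>h$ contributes at most $2c_0\sqrt{2e^{-h}s\tau_s}$ to \eqref{eq:layer}, and $2\sqrt2\,c_0<8$. Since $d\le s$, the region $|x-x_0|\le h$ contributes at most
\[
s\bigl((x_0+h)^2-(x_0-h)_+^2\bigr)\le s(4x_0h+h^2).
\]
This proves \eqref{eq:window}. Taking $h=0$ gives \eqref{eq:zero}.
\end{proof}

For $\gamma=1$, let $\Delta^\star(k,p,\tau)$ be the supremum of $\Delta$ over all dimensions and all $J\succeq I$ with $\tau_k=\tau$. The preceding bounds determine its order.

\begin{theorem}[Exact order of the worst-case excess]\label{thm:order}
Let $k\ge1$, $p\ge0$ and $\tau>0$. If $p\le1$, assume also that $k\tau\ge1$. Put
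\[
\mathcal M=\min\Bigl\{\frac{k\tau}{p},\ \sqrt{k\tau},\ \frac{ks}{p}\log^2\Bigl(2+\frac{p^2\tau}{s^3}\Bigr)\Bigr\},
\]
where the first and third terms are $+\infty$ for $p=0$. There is an absolute constant $c>0$ such that
\[
c\,\mathcal M\le\Delta^\star(k,p,\tau)\le110\,\mathcal M .
\]
\end{theorem}

\begin{proof}
Write $u=\sqrt{\tau/s}$ and $v=pu/s$, so that $v\le u$ and $v^2=p^2\tau/s^3$.

\emph{Upper bound.} Discarding columns of $S$ cannot reduce the residual. Applying \eqref{eq:zero} to the first $k$ columns gives $\Delta\le8\sqrt{k\tau}$. For $p\ge2$, \eqref{eq:old2} gives $\Delta\le2k\tau/p$. For $p\le1$, the first term of $\mathcal M$ is at least the second. It remains to treat the third term, with $p\ge1$.

Put $h=\log(2+v^2)$. If $p\ge4k$, then $p\ge4$ and $1+u\le1+5v/4\le2+v^2$, so \eqref{eq:log} gives $\Delta\le2ksh^2/p$. If $p<4k$, use \eqref{eq:window} together with $\tau_k-\tau_s\ge p\ell_{s+1}^2$ and $e^{-h/2}\le1/v$:
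\[
\Delta\le4sh\ell_{s+1}-p\ell_{s+1}^2+sh^2+\frac{8s^2}p
\le\frac{s^2}{p}(5h^2+8)\le110\,\frac{ks}{p}h^2 .
\]
The last step uses $h\ge\log2$ and $s\le5k$.

\emph{A two-level family.} Let $t\ge4s$ be an integer, let $x=\sqrt{\tau/t}$, and let $h>0$ now be a free parameter. Take $E=\operatorname{diag}((x+h)I_k,\,xI_t)$, for which $\tau_k=\tau$. By \eqref{eq:X},
\begin{equation}\label{eq:twolevel}
\Delta=(h^2+2hx)\,\E D-px^2 .
\end{equation}
Split $S=[S_1;S_2]$ in the same way and put $\epsilon=(e^x-1)/(e^{x+h}-1)$. By the Woodbury formula,
\[
D=\tr\bigl(I+\epsilon^{-2}S_1(S_2^TS_2)^{-1}S_1^T\bigr)^{-1}.
\]
The trace of the inverse is convex, and $\E(S_2^TS_2)^{-1}=I/(t-s-1)$. Hence
\[
\E D\ge\delta:=z^2\,\E\tr(z^2I+S_1S_1^T)^{-1},\qquad z^2=\epsilon^2(t-s-1).
\]
Since $t-s-1\ge t/2$ and $\epsilon\ge e^{-h}(1-e^{-x})\ge e^{-h}x/(1+x)$, we have
\begin{equation}\label{eq:z}
z^2\ge\frac{\tau e^{-2h}}{2(1+x)^2}.
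\end{equation}
Let $g^T$ be the first row of $S_1$, and let $S_0$ consist of the other rows. The first diagonal entry of $z^2(z^2I+S_1S_1^T)^{-1}$ equals $1/(1+g^T(z^2I+S_0^TS_0)^{-1}g)$. By interlacing,
\[
z^2\,\E\tr(z^2I+S_0^TS_0)^{-1}=p+1+z^2\,\E\tr(z^2I+S_0S_0^T)^{-1}\le p+1+\delta .
\]
Jensen's inequality gives $\delta\ge kz^2/(z^2+p+1+\delta)$. Considering the largest of $z^2$, $p+1$ and $\delta$, we conclude that
\begin{equation}\label{eq:Dlow}
\E D\ge\frac13\min\Bigl\{k,\ \frac{kz^2}{p+1},\ z\sqrt k\Bigr\}.
\end{equation}

\emph{Lower bound for $\tau\le s$.} Take $h=1$ and let $t\to\infty$, so that $x\to0$. Then \eqref{eq:twolevel}--\eqref{eq:Dlow} give
\[
\Delta^\star\ge\frac1{45}\min\Bigl\{k,\frac{k\tau}{p+1},\sqrt{k\tau}\Bigr\}
\ge\frac1{90}\min\Bigl\{\frac{k\tau}{p+1},\sqrt{k\tau}\Bigr\}\ge\frac{\mathcal M}{180}.
\]
The middle step holds because $k\tau/(p+1)\le2k$ if $p\ge k$, and $\sqrt{k\tau}\le2k$ if $p<k$. For $p=0$ the last step uses $k\tau\ge1$.

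\emph{Lower bound for $\tau>s$.} Now $u>1$. Choose
\[
h=\tfrac12\log(2+v),\qquad x_*=\min\Bigl\{\frac u2,\frac{kh}{96p}\Bigr\},\qquad t=\lceil\tau/x_*^2\rceil .
\]
Then $t\ge4s$, $x_*/2\le x\le x_*$ and $2h\le e^h\le2u$. We also have $xe^h\le2u$. For $v\le1$ this follows from $x\le u/2$, and for $v>1$ it follows from
\[
xe^h\le\frac sp\,he^h\le\frac{s(2+v)}{2p}\le\frac{3u}2 .
\]
Thus $(1+x)e^h\le4u$. By \eqref{eq:z}, $z^2\ge s/32$, and by \eqref{eq:Dlow}, $\E D\ge k/96$. Since $px\le kh/96$, equation \eqref{eq:twolevel} gives
\[
\Delta\ge\frac{kh(h+x)}{96}.
\]
If $x_*=kh/(96p)$, then $h+x\ge hs/(192p)$. As $h\ge\frac14\log(2+v^2)$, the excess is at least an absolute constant times the third term of $\mathcal M$. Otherwise $x_*=u/2\le kh/(96p)$, and $h\le u$ forces $p\le k$. Then $kx\ge ku/4\ge\sqrt{k\tau/32}$ and $h\ge\frac12\log2$, so the excess is at least an absolute constant times the second term.
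\end{proof}

\begin{remark}[The prefactor in \eqref{eq:log}]
Fix $k$, $p\ge1$ and $0<\beta<1$, and let $\tau\to\infty$. In the two-level family take $h=\beta\log\sqrt\tau$, and choose $t$ so that $x\sim kh/p$. Then $z\to\infty$ by \eqref{eq:z}, so $\E D\to k$, and \eqref{eq:twolevel} gives $\Delta\sim ksh^2/p$. Letting $\beta\to1$ shows that \eqref{eq:log} fails with any prefactor below $ks/p$.
\end{remark}

\begin{remark}[Separation from the sketch of $\log J$]\label{rem:sep}
For $\range(ES)$ and $p\ge2$, the supremum over all spectra of the expected squared residual divided by $\tau_k$ is $1+k/(p-1)$ \cite[Theorems~3.2 and~3.3]{ew}. This ratio does not change when $E$ is scaled. The worst-case excess of the direct sketch is therefore exactly $k\tau/(p-1)$ for every $\tau$, while that of DSLQ grows like $\log^2\tau$.
\end{remark}

We next compare the constructions for a single sketch. The proof uses the monotonicity of $(x-1)/\log x$, as in \cite{dslq}, and a comparison of quadratic forms that is classical in the theory of subspace iteration (cf.\ \cite{knyazev}). A related fact, that a step of subspace iteration does not increase the Frobenius error, appears in \cite{pmm}.

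\begin{proposition}[The shifted construction dominates for every sketch]\label{prop:path}
Let $S$ be any real $n\times s$ matrix and let $\gamma=1$. Let $P_*$ be the orthogonal projector onto $\range(\log(J)S)$, or onto $\range(JS)$. Then the singular values satisfy, for every $j$,
\[
\sigma_j\bigl((I-P)E\bigr)\le\sigma_j\bigl((I-P_*)E\bigr),\qquad\sigma_j(R_P)\le\sigma_j(R_{P_*}).
\]
\end{proposition}

\begin{proof}
Put $\chi(x)=(x-1)/\log x$, with $\chi(1)=1$, in the first case, and $\chi(x)=(x-1)/x$ in the second. Both functions are nonnegative and nondecreasing on $[1,\infty)$, and positive on $(1,\infty)$. With $C=\chi(J)$ we have $\range(P)=C\range(P_*)$. Since $C$ is symmetric, it maps $\ker P$ into $\ker P_*$.

Let $f=\log$ or $f=\log^2$, and let $F=f(J)$. Let $\theta$ be the $j$th largest eigenvalue of $\bP F\bP$. We may assume $\theta>0$. There is then a $j$-dimensional subspace $\mathcal Y\subset\ker P$ on which $y^T(F-\theta I)y\ge0$. Choose $x_\theta>1$ with $f(x_\theta)=\theta$. By monotonicity, $(f-\theta)(\chi^2-\chi(x_\theta)^2)\ge0$ on $[1,\infty)$. For $y\in\mathcal Y$ this gives
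\[
(Cy)^T(F-\theta I)(Cy)\ge\chi(x_\theta)^2\,y^T(F-\theta I)y\ge0 .
\]
The map $C$ is injective on $\mathcal Y$, because $\ker C\subset\ker F$ and $\theta>0$. Thus $C\mathcal Y$ is a $j$-dimensional subspace of $\ker P_*$. By the Courant--Fischer theorem, the $j$th eigenvalue of $(I-P_*)F(I-P_*)$ is at least $\theta$. The choices $F=E^2$ and $F=E$ give the two claims.
\end{proof}

Every bound on these residuals for $\range(\log(J)S)$ therefore holds for DSLQ, in any unitarily invariant norm and for any distribution of $S$. This includes the Rademacher sketch, which the algorithm of \cite{dslq} allows but its main theorem does not cover.

\begin{theorem}[Exact minimax deflation]\label{thm:minimax}
Let $S$ be Gaussian with $s\ge1$ columns, and let $P$ be the orthogonal projector onto $\range((J-I)S)$ or onto $\range(ES)$. Then
\begin{equation}\label{eq:minimax}
\E\|R_P\|_F^2\le\frac{(\tr E)^2}{4s}.
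\end{equation}
Conversely, if $E$ is a multiple of a projector of rank $2s$, then every orthogonal projector $\Pi$ of rank at most $s$ has $\|R_\Pi\|_F^2\ge(\tr E)^2/(4s)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:path}, it suffices to treat $\range(ES)$. Delete the zero eigenvalues of $E$ as before, and apply Lemma~\ref{lem:exchange} with $b_i=\ell_i$. For all $i,j$,
\[
\ell_i^2\mu_{ij}=\ell_i\ell_j\sqrt{\mu_{ij}\mu_{ji}}\le\ell_i\ell_j\,\frac{\mu_{ij}+\mu_{ji}}2 .
\]
Sum over $1\le i,j\le n$. Since $\tr P=s$ and $\bP P=0$, the result is
\[
s\,\E\|\bP E\|_F^2\le\E\bigl[\tr(E\bP)\tr(EP)\bigr]+\E\|\bP EP\|_F^2 .
\]
The two traces add up to $\tr E$, so their product is at most $(\tr E)^2/4$. Moreover, $\|\bP E\|_F^2=\|R_P\|_F^2+\|\bP EP\|_F^2$. Hence
\[
s\,\E\|R_P\|_F^2+(s-1)\,\E\|\bP EP\|_F^2\le\frac{(\tr E)^2}4 ,
\]
which proves \eqref{eq:minimax}. For the converse, $\range(E)\cap\ker\Pi$ has dimension at least $s$, and $R_\Pi$ acts on it as multiplication by $\tr E/(2s)$.
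\end{proof}

It remains to account for the quadrature.

\begin{lemma}[Relative Gauss--Lanczos error]\label{lem:quad}
Let the spectrum of $J$ lie in $[a,\kappa a]$ with $a\ge1$ and $\kappa>1$. Put
\[
\rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad
\varepsilon_m=\frac{4\rho^{2m-1}}{(\rho^{2m-1}-1)^2}.
\]
For every unit vector $g$ and every $m\ge1$,
\[
0\le\mathcal I_m(g)-g^TEg\le\varepsilon_m\,g^TEg .
\]
\end{lemma}

\begin{proof}
Replacing $J$ by $J/a$ leaves the error unchanged and does not increase $g^TEg$. We may thus take $a=1$. The representation
\begin{equation}\label{eq:logint}
\log x=\int_0^\infty\Bigl(\frac1{1+t}-\frac1{x+t}\Bigr)dt=\int_0^\infty\frac{x-1}{(1+t)(x+t)}\,dt
\end{equation}
shows that $\mathcal I_m(g)-g^TEg$ is the integral of \eqref{eq:cg} over $t\ge0$. In particular, it is nonnegative.

Let $C_{2m-1}$ be the Chebyshev polynomial of degree $2m-1$, and put $y=\sqrt{(x-1)/(\kappa-1)}$. Then $\varphi(x)=y\,C_{2m-1}(y)$ is a polynomial of degree $m$ in $x$. On $[1,\kappa]$ it satisfies $\varphi(x)^2\le(x-1)/(\kappa-1)$. Since $\operatorname{arsinh}\bigl((\kappa-1)^{-1/2}\bigr)=\frac12\log\rho$,
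\[
\varphi(-t)^2=\frac{1+t}{\kappa-1}\sinh^2\Bigl((2m-1)\operatorname{arsinh}\sqrt{\tfrac{1+t}{\kappa-1}}\Bigr)\ge\frac{1+t}{(\kappa-1)\varepsilon_m}.
\]
The polynomial $q=\varphi/\varphi(-t)$ is therefore admissible in \eqref{eq:cg}, and $q(x)^2\le\varepsilon_m(x-1)/(1+t)$ on $[1,\kappa]$. Integrating over $t$ with \eqref{eq:logint} completes the proof.
\end{proof}

\begin{corollary}[Total error of DSLQ]\label{cor:total}
Let $\gamma=1$, let $S$ be Gaussian, and put $\varepsilon=\varepsilon_{\min\{m,m'\}}$. For all $r,s\ge1$,
\begin{equation}\label{eq:total}
\E|\hat t_{\rm DSLQ}-\tr E|\le\Bigl(\frac1{\sqrt{2rs}}+\varepsilon\Bigr)\tr E
\end{equation}
and
\[
\E|\hat t_{\rm DSLQ}-\tr E|\le\sqrt{\frac2r}\,\bigl(\tau_s+8\sqrt{s\tau_s}\bigr)^{1/2}+\varepsilon\tr E .
\]
If $s=k+p$ with $p\ge4$, then also
\[
\E|\hat t_{\rm DSLQ}-\tr E|\le\sqrt{\frac2r}\,\Bigl(\tau_k+\frac{ks}{p-2}\log^2\bigl(1+\sqrt{\tau_k/s}\bigr)\Bigr)^{1/2}+\varepsilon\tr E .
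\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:quad} gives $0\le\hat t_{\rm DSLQ}-\hat t_0\le\varepsilon\,\hat t_0$. Since $\E\hat t_0=\tr E$,
\[
\E|\hat t_{\rm DSLQ}-\tr E|\le(\operatorname{Var}\hat t_0)^{1/2}+\varepsilon\tr E .
\]
Now combine \eqref{eq:var} with \eqref{eq:minimax}, \eqref{eq:zero} and \eqref{eq:log} in turn.
\end{proof}

\begin{remark}[The variance constant is exact]
For $s=2k+1$, the stochastic term of \eqref{eq:total} is less than half that of \eqref{eq:old3}. The underlying bound $\operatorname{Var}\hat t_0\le(\tr E)^2/(2rs)$ cannot be improved. Take $E=I_{2s}\otimes(N^{-1}\mathbf 1\mathbf 1^T)$, where $\mathbf 1\in\mathbb R^N$ is the all-ones vector. Almost surely $R_P=E-P$ is a projector of rank $s$ with diagonal entries at most $1/N$. By \eqref{eq:var}, the variance is at least $(1-1/N)(\tr E)^2/(2rs)$.
\end{remark}

\begin{remark}[Consequence for Hutch++]
Theorem~\ref{thm:minimax} and the preceding example also apply to Hutch++ with a Gaussian sketch, for any positive semidefinite $E$. That method uses $M=2s+r$ products. If $M$ is divisible by $4$, the choice $s=M/4$, $r=M/2$ has worst-case relative variance exactly $4/M^2$. The bound in \cite{hutchpp} is $16/(M-2)^2$.
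\end{remark}

\section{Numerical comparison of the bounds}\label{sec:numbers}

Table~\ref{tab:bounds} evaluates \eqref{eq:old2} and \eqref{eq:log} for $k=10$ and $p=12$, the parameters of the range experiments in \cite{dslq}. Its entries are values of the two formulas; no matrix experiments were run. The earlier result guarantees an expected squared residual of $1.91\,\tau_k$ in every column. The new guarantee approaches $\tau_k$ as the tail grows.

\begin{table}[ht]
\centering
\caption{Upper bounds on the excess $\Delta$ for $k=10$, $p=12$ and $\gamma=1$ (rounded).}
\label{tab:bounds}
\medskip
\begin{tabular}{|l|c|c|c|c|}
\hline
Tail $\tau_k$ & $1$ & $10^2$ & $10^4$ & $10^6$\\
\hline
Earlier bound \eqref{eq:old2} & $0.91$ & $90.9$ & $9091$ & $909091$\\
New bound \eqref{eq:log} & $0.82$ & $28.7$ & $212$ & $634$\\
\hline
\end{tabular}
\end{table}

Large tails arise whenever a fixed fraction of the eigenvalues of $J$ stays away from $1$, since $\tau_k$ then grows at least linearly with $n$. For $\tau_k\le\min\{p,p^2/k\}$, on the other hand, Theorem~\ref{thm:order} shows that \eqref{eq:old2} already has the correct order.

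\section{Conclusion}

For deflating $\log J$, the sketch $(J-I)S$ is never less accurate than $\log(J)S$, and its worst-case excess is of smaller order for large tails. As the tail grows, that excess passes through a linear, a square-root and a squared-logarithmic regime, each determined here up to absolute constants. Relative to $\tr(\log J)$, the error of the estimator keeps the Hutch++ rate, now with the exact variance constant. Apart from Proposition~\ref{prop:path}, our residual bounds assume a Gaussian sketch, and the constants in Theorems~\ref{thm:zero} and~\ref{thm:order} have not been optimized.

\end{document}
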